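# The Exact Sup-Norm Constant at a Fixed Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact minimax constant for density estimation in the uniform norm concerns a worst case which may change with the sample size. We show that the same formula governs the error at a fixed density. For a given Hölder class on $[0,1]$, of any exponent $\beta>0$, we construct one prior of full support with the following property. For every sequence of estimators and almost every density, the lower bound holds almost surely, along all sample sizes and on every subinterval, with the local maximum of the density in the constant. One estimator attains this bound at every density of the class. We also determine which constants are jointly attainable when sets of polynomially small measure are discarded. For estimators continuous in $x$, we find the least possible Hausdorff dimension of the set of points where a given fraction of the constant is approached infinitely often.

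## 1 Introduction

The exact asymptotics of the minimax risk in the uniform norm over a Hölder class is due to Korostelev [12] for regression and to Donoho [8] for white noise. Korostelev and Nussbaum [13], [14] obtained it for densities of any smoothness. Later work includes anisotropic classes (Bertin [2]) and spatially varying constants in random design regression (Gaïffas [11]). These lower bounds concern a supremum over the class, taken anew for each sample size. They do not say that any single function is as difficult as the constant indicates.

The distinction matters. In regular parametric models superefficiency is confined to a null set (Le Cam [15]), but in nonparametric models it can occur at every point (Brown, Low and Zhao [5]). Lower bounds at a fixed function were given by Birgé [3] and by Antos, Györfi and Kohler [1]; they concern rates, along subsequences of sample sizes. Fraysse [10] gives generic rates for certain classical estimators. Here we prove a theorem of Le Cam's type for the uniform norm, with the exact constant and along the whole sequence.

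Let $\beta>0$, $L>0$ and $0\le b<1$ be known. Write $\beta=m+\alpha$, with $m$ an integer and $0<\alpha\le1$, and put
$$[g]=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^\alpha},\qquad 
\Sigma=\Big\{f\in C^m[0,1]:\ \int_0^1 f=1,\ f\ge b,\ [f]\le L\Big\}.$$
Under $P_f$ the observations $X_1,X_2,\dots$ are i.i.d. with density $f\in\Sigma$. An estimator $\hat f_n(x)$ is a measurable function of $(x,X_1,\dots,X_n)$. Intervals always have positive length, $|\cdot|$ denotes Lebesgue measure for sets, and $\|g\|_I=\sup_I|g|$. Put
$$\kappa=\frac1{2\beta+1},\qquad \gamma=1-\kappa,\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\beta\kappa},\qquad B_*=\max_{f\in\Sigma}\|f\|_\infty .$$
With $g$ ranging over functions on the real line, define
$$A=\sup\{g(0):\|g\|_2\le1,\ [g]\le1\},\qquad C(v)=A\Big(\frac{2vL^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.$$
A loss function $w$ is continuous, nondecreasing and of at most polynomial growth, with $w(0)=0$. The Korostelev–Nussbaum theorem is the relation
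$$\lim_{n\to\infty}\ \inf_{\hat f_n}\sup_{f\in\Sigma}E_f\,w\big(\psi_n^{-1}\|\hat f_n-f\|_\infty\big)=w(C(B_*)).\tag{1}$$

**Theorem 1.** *For any $\beta>0$, $L>0$ and $0\le b<1$ there is a probability measure $\Pi$ on $\Sigma$, with full support in the uniform norm and carried by strictly positive densities, such that the following holds.*

*(i) For every sequence of estimators $\hat f_n$ and $\Pi$-almost every $f$, $P_f$-almost surely*
$$\liminf_{n\to\infty}\psi_n^{-1}\|\hat f_n-f\|_I\ge C(\|f\|_I)\quad\text{for all intervals } I\subset[0,1].$$

*(ii) There are estimators $f_n^*$ such that for every $f\in\Sigma$, $P_f$-almost surely*
$$\limsup_{n\to\infty}\psi_n^{-1}\|f_n^*-f\|_I\le C(\|f\|_I)\quad\text{for all intervals } I\subset[0,1].\tag{2}$$
*They also attain the minimax bound (1) for every loss function.*

The theorem contains (1). Indeed, $\Pi$ charges the set $\{\|f\|_\infty>B_*-\varepsilon\}$, so (i) and Fatou's lemma give the minimax lower bound.

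Measure cannot be replaced by category in (i). Let $\hat f_n$ ignore the data and visit each point of a countable dense subset of $\Sigma$ infinitely often. Then $\|\hat f_n-f\|_\infty<\psi_n/n$ infinitely often for a residual set of $f$.

The prior is constructed in Section 2. In Section 3 we deduce Theorem 1 from a result on trimmed uniform norms. It shows that among the estimators satisfying (2), one is best at all polynomial trimming levels at once. In Section 4 we show that, for continuous estimators, the constant also appears as an upper limit at individual points, and we determine the least dimension of the sets of large error.

## 2 Kernels, Bumps and the Prior

On a bounded interval, any set of functions with bounded seminorm $[g]$ and bounded $L_1$-norm is relatively compact in $C^m$. This follows from Taylor's formula, the equivalence of norms on polynomials of degree $m$, and the Arzelà–Ascoli theorem. In particular $\Sigma$ is compact, and its members satisfy a common Hölder condition of order $\min(\beta,1)$.

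By scaling,
$$\omega(u):=\sup\{g(0):[g]\le L,\ \|g\|_2\le u\}=AL^\kappa u^\gamma .$$
Thus $C(v)=\omega(\sigma(v))$, where $\sigma(v)=(2\kappa v)^{1/2}$.

A *kernel* is a compactly supported Lipschitz function $K$ for which
$$\Gamma(K)=\sup\Big\{\Big|g(0)-\int Kg\Big|:[g]\le1\Big\}<\infty .$$
Fix a kernel $K_0$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,m$. The first lemma is a form of the optimal recovery duality used in [8].

**Lemma 1.** *For any $\eta,u_0>0$ there is a finite set $\mathcal K$ of kernels such that*
$$\min_{K\in\mathcal K}\big(L\Gamma(K)+u\|K\|_2\big)\le\omega(u)+\eta,\qquad 0\le u\le u_0 .$$

**Proof.** Fix $u>0$ and define $\omega_R$ like $\omega(u)$, but for functions on $[-R,R]$. Compactness and Fatou's lemma give $\omega_R\to\omega(u)$ as $R\to\infty$.

Consider pairs $(g,k)$ of functions on $[-R,R]$ with $[g]<\infty$ and $k\in L_2$. On the diagonal, the functional $(g,g)\mapsto g(0)$ is dominated by the seminorm $\omega_R\max([g]/L,\|k\|_2/u)$. A Hahn–Banach extension has the form
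$$(g,k)\mapsto g(0)-\int K_1g+\int K_1k,\qquad K_1\in L_2[-R,R].$$
Hence $L\Gamma(K_1)+u\|K_1\|_2\le\omega_R$.

The convolution $K$ of $K_1$ with $a^{-1}K_0(\cdot/a)$ is a kernel. It satisfies $\Gamma(K)\le\Gamma(K_1)+a^\beta\|K_1\|_1\Gamma(K_0)$, and $\|K\|_2\to\|K_1\|_2$ as $a\to0$. So for each $u>0$ some kernel satisfies the required inequality strictly. The same follows for $u=0$, since $\omega(0+)=0$. Strict inequality persists near $u$, and $[0,u_0]$ is compact. □

The perturbations forming the prior must leave room for further perturbations inside them. We use the following notion of a large set. Dyadic intervals are taken half-open, closed on the left. Let $\mathcal M^u(U)$ be the infimum of $\sum|J_i|^u$ over countable covers of $U$ by dyadic intervals. For $0<d\le1$, let $\mathcal G^d$ be the class of $G_\delta$-sets $U\subset\mathbb R$ for which there is $c>0$ with
$$\mathcal M^u(U\cap I)\ge c|I|^u\quad\text{for all dyadic } I \text{ and all } 0<u<d.\tag{3}$$
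Such a set has Hausdorff dimension at least $d$ in every interval, and in particular is dense. We quote Falconer [9, Theorems A and B].

**Proposition 1.** *The class $\mathcal G^d$ is closed under similarities and countable intersections. Its members satisfy (3) with $c=1$.*

The complement of a point belongs to $\mathcal G^1$. So do the open sets
$$W_l=\bigcup_{j\ge l}\ \bigcup_{p\in\mathbb Z}\big(p2^{-j},(p+j^{-2})2^{-j}\big).$$
To see this, fix $I$ and $u<1$, and let $\nu$ be normalized Lebesgue measure on the pieces of level $j$ in $I$. For large $j$, every dyadic $J\subset I$ satisfies $\nu(J)\le(|J|/|I|)^u$, which gives (3). The measure of $W_l$ in any bounded interval tends to zero as $l\to\infty$.

Call a function *flat* if, for some $l$, its $m$-th derivative is locally constant on the part of $W_l$ in its domain.

**Lemma 2.** *(a) For any $\varepsilon\in(0,1)$ there is a flat, compactly supported $g$ with*
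$$\int g=0,\qquad [g]<1,\qquad\|g\|_2<1,\qquad g(0)>(1-\varepsilon)A.\tag{4}$$
*(b) The flat densities with $[f]<L$ and $\min f>b$ are dense in $\Sigma$.*

**Proof.** (a) Start with a function satisfying the three strict inequalities. Its derivatives up to order $m$ are bounded, by the compactness remark. Multiply it by $\chi(\cdot/R)$, where $\chi$ is smooth and compactly supported, $0\le\chi\le1$ and $\chi(0)=1$. By Leibniz' rule the seminorm grows by at most $O(R^{-\alpha})$. Mollify, and then remove the integral by subtracting a multiple of $R_1^{-1}\chi(\cdot/R_1)$ with $R_1$ large. This gives a smooth $g$ satisfying (4), supported in some interval which we again call $(-R,R)$.

The function $u=g^{(m+1)}$ is orthogonal to the polynomials of degree at most $m+1$. Let $N_l=[-R,R]\setminus W_l$, and let $p_l$ be the projection of $u$ onto these polynomials in $L_2(N_l)$. The Gram matrices converge to a nonsingular matrix, so $p_l\to0$ uniformly on $[-R,R]$. Put
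$$u_l=(u-p_l)1_{N_l},\qquad g_l(x)=\int_{-\infty}^x\frac{(x-y)^m}{m!}\,u_l(y)\,dy .$$
Then $g_l$ is flat, is supported in $[-R,R]$ and has integral zero. Since $\|u_l-u\|_1\to0$, we have $g_l\to g$ in $C^m$. If $\alpha=1$, then $[g_l]=\|u_l\|_\infty\le[g]+o(1)$. If $\alpha<1$, then
$$[g_l-g]\le\|u_l-u\|_\infty^\alpha\,\|u_l-u\|_1^{1-\alpha}\to0.$$
So $g_l$ satisfies (4) for large $l$.

(b) Replace $f$ by $(1-\varepsilon)f+\varepsilon$, which makes both inequalities strict. Extend it with constant $m$-th derivative on each side of $[0,1]$, and mollify. Multiply its $(m+1)$-th derivative by the indicator of $[0,1]\setminus W_l$, keeping the lower derivatives at $0$. Finally add a constant to restore the integral. The estimates in (a) apply. □

**Construction of the prior.** Fix $f_0$ as in Lemma 2(b) and $0<\eta_0<\min f_0-b$. Put $v_0=\min f_0-\eta_0>0$. We add to $f_0$ random perturbations $\xi_1,\xi_2,\dots$ in successive rounds. Within a round, different scales occupy disjoint intervals, as in [1]; the rounds themselves are nested.

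For $U\subset(0,1)$ write $U^\sharp=U\cup(\mathbb R\setminus(0,1))$. After round $i$ there will be a nonrandom number $L_i<L$ and a nonrandom open set $O_i\subset(0,1)$ such that $f_i=f_0+\xi_1+\dots+\xi_i$ always satisfies
$$[f_i]\le L_i,\qquad f_i^{(m)}\text{ is locally constant on }O_i,\qquad O_i^\sharp\in\mathcal G^1.\tag{5}$$
This holds for $i=0$.

In round $i\ge1$, take $g=g_i$ from Lemma 2(a) with $\varepsilon=\varepsilon_i=2^{-i-1}$, supported in $[-R,R]$. Choose $D>2R$ and $\eta_i>0$ with
$$(D/2-R)^\alpha[g]\ge2\|g^{(m)}\|_\infty,\qquad \eta_i\le2^{-i}\eta_0,\qquad L_{i-1}+2\eta_i<L .$$
A *site* of scale $h$ is an interval of length $Dh$. If $x_0$ is its centre, its *bump* is
$$\varphi(x)=Lh^\beta g((x-x_0)/h).$$

Let $\mathcal V_i$ be the family of maximal dyadic intervals of length at most $2^{-i}$ whose closures lie in $O_{i-1}$. It is a partition of $O_{i-1}$, locally finite in $O_{i-1}$. For $V=[x_V,x_V+\ell)\in\mathcal V_i$ define blocks and scales by
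$$J_k=\Big[x_V+\frac{\ell}{k+1},\ x_V+\frac\ell k\Big),\qquad h_k=h_V\,e^{1-\sqrt k},\qquad k\ge1 .$$
Fill $J_k$ from the left with $\lfloor|J_k|/(Dh_k)\rfloor$ adjacent sites of scale $h_k$. Take $h_V>0$ so small that all bumps in $V$ satisfy
$$\|\varphi\|_{C^m}\le\eta_i\operatorname{dist}(V,\mathbb R\setminus O_{i-1})^\alpha.\tag{6}$$
One more upper bound on $h_V$, depending only on quantities already chosen, is imposed after Lemma 5. It is needed only for Theorem 3.

Let $\xi_i$ be the sum of all bumps of round $i$, each multiplied by its own independent uniform sign. The supports are disjoint and the $C^m$-norms tend to zero, so $\xi_i\in C^m$.

We verify (5). If $x,y$ lie in the supports of different bumps, of scales $h,h'$, then $|x-y|\ge(D/2-R)(h+h')$. Therefore
$$|\xi_i^{(m)}(x)-\xi_i^{(m)}(y)|\le L\|g^{(m)}\|_\infty(h^\alpha+h'^\alpha)\le L[g]\,|x-y|^\alpha .$$
In all other cases at most one bump contributes. Thus $[\xi_i]\le L[g]$.

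If $x,y$ lie in one component of $O_{i-1}$, then $f_{i-1}^{(m)}(x)=f_{i-1}^{(m)}(y)$. Otherwise both points are within $|x-y|$ of the complement of $O_{i-1}$, and (6) bounds the increment of $\xi_i^{(m)}$ by $2\eta_i|x-y|^\alpha$. So we may take $L_i=\max(L[g],L_{i-1}+2\eta_i)$.

The derivative $g^{(m)}$ is locally constant off a set $N_l=[-R,R]\setminus W_l$. Obtain $O_i$ from $O_{i-1}$ by removing the points $x_V$ and, for each bump, the set $x_0+hN_l$. These sets accumulate in $O_{i-1}$ only at the points $x_V$. Hence $O_i$ is open and $f_i^{(m)}$ is locally constant on it. Proposition 1 gives $O_i^\sharp\in\mathcal G^1$.

For every choice of signs, $f_i$ converges in $C^m$ to some $f\in\Sigma$ with $f\ge v_0$ and $\|f-f_0\|_\infty\le\eta_0$. By convexity, the function obtained by deleting finitely many bumps from $f$ also belongs to $\Sigma$ and is at least $v_0$.

Now let $f_0$ run through a sequence every tail of which is dense in $\Sigma$, with $\eta_0\to0$. Let $\Pi_1,\Pi_2,\dots$ be the resulting laws of $f$, and put
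$$\Pi=\sum_{j\ge1}2^{-j}\Pi_j .$$
This measure has full support. By Fubini's theorem, it suffices to prove each lower bound below for one fixed $f_0$, almost surely under the joint law of the signs and the observations.

## 3 Asymptotics of the Trimmed Sup-Norm

For $0<s\le1$ define
$$Q_n(s,I)=\inf\big\{y\ge0:\ |\{x\in I:|\hat f_n(x)-f(x)|>y\}|\le n^{-\kappa s^2}\big\}.$$
This is the uniform error on $I$ after the worst set of measure $n^{-\kappa s^2}$ has been discarded. It is nondecreasing in $s$ and in $I$, and it is at most $\|\hat f_n-f\|_I$. Call a continuous function $\rho$ on $[0,1]$ *feasible* if
$$\rho(s)+\rho(t)\ge2\Big(\frac{s+t}2\Big)^\gamma,\qquad 0\le s,t\le1.\tag{7}$$

**Theorem 2.** *(i) For every sequence of estimators and $\Pi$-almost every $f$, $P_f$-almost surely, for all intervals $I\subset[0,1]$ and all $s,t\in(0,1]$,*
$$\liminf_{n\to\infty}\psi_n^{-1}\big(Q_n(s,I)+Q_n(t,I)\big)\ge2\,C(\|f\|_I)\Big(\frac{s+t}2\Big)^\gamma .$$

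*(ii) For every feasible $\rho$ there are estimators, continuous in $x$, such that for every $f\in\Sigma$, $P_f$-almost surely, for all intervals $I\subset[0,1]$ and all $s\in(0,1]$,*
$$\limsup_{n\to\infty}\psi_n^{-1}Q_n(s,I)\le C(\|f\|_I)\,\rho(s).$$

**Remark.** A continuous $\rho$ is therefore attainable in the sense of (ii) if and only if it satisfies (7). At a single level $s$ the best value is $s^\gamma$, attained by the tangent to $u\mapsto u^\gamma$ at $s$. By strict concavity, no estimator attains the best values at two different levels.

**Proof.** *The upper bound.* We combine confidence bounds of different levels, an idea familiar from Lepski [16] and Devroye et al. [7].

**Lemma 3.** *For feasible $\rho$ there are continuous estimators $\tilde f_n$ and numbers $\zeta_n\to0$ with the following properties for all large $n$, uniformly in $f\in\Sigma$. With probability at least $1-(\log n)^{-3}$, for every $s\in(0,1]$ the inequality*
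$$|\tilde f_n(x)-f(x)|\le\psi_n\big(C(f(x))\rho(s)+\zeta_n\big)\tag{8}$$
*holds outside a union of fewer than $n^{\kappa(1-s^2)}$ intervals of length at most $n^{-\kappa}$. In particular, for $s=1$ it holds everywhere. Moreover, each moment of $\psi_n^{-1}\|\tilde f_n-f\|_\infty$ is bounded.*

**Proof.** Divide $[0,1]$ into $\lceil n^\kappa\rceil$ equal closed cells, and each cell into $n$ equal parts. We define the estimator on the resulting grid and interpolate linearly. Interpolating $f$ itself causes an error $O(n^{-\min(\beta,1)})=o(\psi_n)$.

Put $\delta_n=(\log n/n)^\kappa$, so that $n\delta_n\psi_n^2=\log n$. For a kernel $K$ let
$$T_K(x)=\frac1{n\delta_n}\sum_{j=1}^nK\Big(\frac{X_j-x}{\delta_n}\Big),\qquad Z_K(x)=\frac{T_K(x)-E_fT_K(x)}{\psi_n}.$$
If $x+\delta_n\operatorname{supp}K\subset[0,1]$, the bias of $T_K(x)$ is at most $L\Gamma(K)\psi_n$ in absolute value. Bernstein's inequality gives, uniformly in $f$, $x$ and $z>0$,
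$$P_f(|Z_K(x)|>z)\le2\exp\Big(-\frac{z^2\log n}{2(f(x)+o(1))\|K\|_2^2+O(z\psi_n)}\Big).\tag{9}$$

Let the pilot estimator $p(x)$ be $T_{K_0}(x)$ for $x\le1/2$, with the reflected kernel used for $x>1/2$. Apply (9) and a union bound over the $O(n^2)$ grid points. The maximum of $\psi_n^{-1}|p-f|$ over the grid then has bounded moments, and it is below a constant $H$ with probability $1-O(1/n)$.

Fix $\eta$ with $1/\eta$ a positive integer, and put $S=\{\eta,2\eta,\dots,1\}$. Take $\mathcal K$ from Lemma 1 with $u_0=\sigma(B_*+3)$, and let $[-R,R]$ contain the supports of its members. Let $\mathcal K'$ consist of $\mathcal K$, the kernel $\eta^{-1}K_0(\cdot/\eta)$ and its reflection. For $t\in S$, call a cell *$t$-quiet* if
$$|Z_K(x)|\le t\,\sigma(f(x)+\eta)\|K\|_2$$
for all $K\in\mathcal K'$ and all grid points $x$ of the cell. We claim that for some $c=c(\eta)\in(0,1)$ and all large $n$,
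$$P_f(\text{a given cell is not $t$-quiet})\le n^{-\kappa t^2-c}.\tag{10}$$

At the left endpoint $x_0$ of the cell, apply (9) with $z=t\sigma(f(x_0)+\eta/2)\|K\|_2$. The resulting bound is at most $2n^{-\kappa t^2(1+\eta/(4B_*))}$. For another point $x$ of the cell, $Z_K(x)-Z_K(x_0)$ involves the difference of two translates of $K$, whose $L_2$-norm is $O((\log n)^{-\kappa})$. By Bernstein's inequality, this increment exceeds any fixed positive number with probability smaller than every power of $n$. Since $\sigma(f(x)+\eta)-\sigma(f(x_0)+\eta/2)$ is bounded away from zero, (10) follows.

By (10) and Markov's inequality, the following hold together with probability $1-O(n^{-c})$:

- for each $t\in S$, fewer than $n^{\kappa(1-t^2)}$ cells are not $t$-quiet;
- the $O((\log n)^\kappa)$ cells within $R\delta_n$ of $\{0,1\}$ are $\eta$-quiet;
- $|p-f|\le H\psi_n\le\eta$ on the grid.

We work on this event. Put $\hat v=\max(p(x),0)+2\eta$, so that $f(x)+\eta\le\hat v\le f(x)+3\eta$. At grid points of $[R\delta_n,1-R\delta_n]$ define
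$$\tilde f_n(x)=\max_{s\in S}\min_{K\in\mathcal K}\Big\{T_K(x)+\psi_n\big(L\Gamma(K)+s\sigma(\hat v)\|K\|_2-C(\hat v)\rho(s)\big)\Big\}.\tag{11}$$
If $x$ lies in a $t$-quiet cell, then
$$|T_K(x)-f(x)|\le\psi_n\big(L\Gamma(K)+t\sigma(\hat v)\|K\|_2\big),\qquad K\in\mathcal K.$$
The choice $s=t$ in (11) gives $\tilde f_n(x)\ge f(x)-\psi_nC(\hat v)\rho(t)$. On the other hand, Lemma 1 and (7) give
$$\frac{\tilde f_n(x)-f(x)}{\psi_n}\le\max_{s\in S}\Big\{2C(\hat v)\Big(\frac{s+t}2\Big)^\gamma+2\eta-C(\hat v)\rho(s)\Big\}\le C(\hat v)\rho(t)+2\eta .$$
At the remaining grid points use $T_K$ with $K=\eta^{-1}K_0(\cdot/\eta)$ or its reflection. There the error is at most
$$\psi_n\big(L\eta^\beta\Gamma(K_0)+\eta^{1/2}\sigma(B_*+1)\|K_0\|_2\big).$$
Finally, project each grid value onto $[p(x)-H\psi_n,\ p(x)+H\psi_n]$. On our event this does not increase the error. It also gives moment bounds which do not depend on $\eta$.

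Given $s\in(0,1]$, use the smallest $t\in S$ with $t\ge s$. By uniform continuity of $\rho$ and $C$, we obtain (8) for large $n$, with a remainder which tends to zero with $\eta$. Letting $\eta$ tend to zero sufficiently slowly with $n$ proves the lemma. □

Put $n_k=\lfloor e^{\sqrt k}\rfloor$ and
$$\hat f_n=\tilde f_{n_k}\quad\text{for } n_k\le n<n_{k+1}.\tag{12}$$
We have $n_{k+1}/n_k\to1$, and the numbers $(\log n_k)^{-3}$ are summable. So almost surely the event of Lemma 3 occurs at $n_k$ for all large $k$. This proves (ii) for $s=1$. For $s<1$, apply (8) at a level $s'>s$. Its exceptional set has measure at most $n_k^{-\kappa s'^2}\le n^{-\kappa s^2}$ for large $n$. Letting $s'\downarrow s$ proves (ii).

*The lower bound.* We first consider one row of bumps with random signs. Product priors of this kind are used in [12] and [13]. The unequal treatment of the two signs is in the spirit of the constrained risk inequality of Brown and Low [4].

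Fix $g$ satisfying (4), its site factor $D$, and numbers $v_0>0$, $c>0$, $0<s\le t\le1$. Put $r=(s+t)/2$. Let $\varphi_1,\dots,\varphi_M$ be the bumps of disjoint sites of one scale $h$ in an interval $J$. Suppose that $f_\theta=F+\sum_j\theta_j\varphi_j$ is a density for every $\theta\in\{-1,1\}^M$. Draw $\theta$ uniformly, and then draw $X_1,\dots,X_n$ from $f_\theta$.

**Lemma 4.** *There are $\eta>0$ and $n_0$, depending only on $\Sigma,g,\varepsilon,v_0,c,s,t$, with the following property. Suppose that $n\ge n_0$, that $v\in[v_0,B_*]$, and that*
$$\|F-v\|_J\le\eta,\qquad\Big|\frac{n\|\varphi_1\|_2^2}{r^2\sigma^2(v)\log n}-1\Big|\le\eta,\qquad M\ge n^{\kappa t^2+4c}.\tag{13}$$
*Put $a_n=(1-\varepsilon)C(v)r^\gamma\psi_n$. Then for any estimator, with probability at least $1-\exp(-n^{c/2})$, there is a number $y$ such that*
$$\begin{aligned}
|\{x\in J:|\hat f_n-f_\theta|\ge y\}|&\ge Mn^{-\kappa-\kappa s^2-3c},\\
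|\{x\in J:|\hat f_n-f_\theta|\ge2a_n-y\}|&\ge Mn^{-\kappa-\kappa t^2-3c}.
\end{aligned}\tag{14}$$

**Proof.** By (13), $h$ is of exact order $\delta_n$. Since $\|g\|_2\le1$,
$$ALh^\beta\ge AL^\kappa\|\varphi_1\|_2^\gamma\ge(1-\eta)^{\gamma/2}C(v)r^\gamma\psi_n .$$
By (4), for small $\eta$ we thus have $\varphi_j\ge a_n$ on an interval $Y_j$ whose length is a fixed multiple of $h$. In particular $|Y_j|\ge128\,n^{-\kappa}$ for large $n$.

We use Chernoff's bound in the following form: a sum of independent Bernoulli variables with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

*Step 1: many sites are ambiguous.* Let $P_{j,u}$ be the law of the Poisson process on site $j$ with intensity $nF_u$, where $F_u=F+u\varphi_j$. Put
$$\tau=\frac{t-s}{t+s},\qquad\Lambda_j^\pm=\log\frac{dP_{j,\tau}}{dP_{j,\pm1}} .$$
Under $P_{j,\tau}$ the mean of $\Lambda_j^\pm$ is
$$n\int\Big(F_\tau\log\frac{F_\tau}{F_{\pm1}}-F_\tau+F_{\pm1}\Big)=\frac{(1\mp\tau)^2\,n\|\varphi_j\|_2^2}{2v}\,(1+O(\eta)+o(1)),$$
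and its variance is $n\int F_\tau\log^2(F_\tau/F_{\pm1})=O(\log n)$. Note that $(1-\tau)r=s$ and $(1+\tau)r=t$. Call site $j$ *ambiguous* if its observations satisfy
$$|\Lambda_j^+-\kappa s^2\log n|\le c\log n,\qquad|\Lambda_j^--\kappa t^2\log n|\le c\log n .$$
For small $\eta$ and large $n$, Chebyshev's inequality gives this event probability at least $1/2$ under $P_{j,\tau}$. Its probability under $P_{j,1}$ is therefore at least $\frac12n^{-\kappa s^2-c}$.

Suppose first that the sample size is Poisson with mean $n$, independent of $\theta$. Then the sites are ambiguous independently, each with probability at least $\frac14n^{-\kappa s^2-c}$. The sample size equals $n$ with probability at least $1/(e\sqrt n)$. Hence in the original model there are at least $\frac18Mn^{-\kappa s^2-c}$ ambiguous sites, except with probability at most $e\sqrt n\exp(-n^{3c}/32)$.

*Step 2: the posterior.* Condition on observations with this many ambiguous sites. The likelihood factorizes over the sites, so the signs are conditionally independent. Since $\int\varphi_j=0$, the odds of $\theta_j=-1$ against $\theta_j=1$ equal $\exp(\Lambda_j^+-\Lambda_j^-)$. At an ambiguous site, therefore,
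$$P(\theta_j=1\mid X)\ge\tfrac12n^{-2c},\qquad P(\theta_j=-1\mid X)\ge\tfrac12n^{-\kappa(t^2-s^2)-2c}.\tag{15}$$

*Step 3: two medians.* Let $y_j$ be the smallest median of $|\hat f_n-F-\varphi_j|$ under the uniform distribution on $Y_j$. If $\theta_j=1$, the error is at least $y_j$ on half of $Y_j$. If $\theta_j=-1$, the triangle inequality shows that it is at least $2a_n-y_j$ on half of $Y_j$.

Let $y$ be the smallest median of the $y_j$ over the ambiguous sites. The $y_j$ and $y$ are functions of the observations. By (15), the numbers of ambiguous sites with
$$\{y_j\ge y,\ \theta_j=1\}\qquad\text{and}\qquad\{y_j\le y,\ \theta_j=-1\}$$
have conditional means at least $\frac1{32}Mn^{-\kappa s^2-3c}$ and $\frac1{32}Mn^{-\kappa t^2-3c}$, respectively. Both numbers reach half of these values, except with conditional probability at most $2\exp(-n^c/256)$. Each such site contributes measure at least $64\,n^{-\kappa}$ to the corresponding set in (14). □

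Return to the prior. Fix a round $i$, an interval $V\in\mathcal V_i$, and rationals $0<s\le t\le1$ and $\lambda\in(0,1)$. We apply Lemma 4 at the levels $\lambda s,\lambda t$, with
$$r=\lambda(s+t)/2,\qquad c=\kappa(1-\lambda^2)s^2/5.$$

Condition on all signs except those of round $i$ in $V$. This fixes $v=f(x_V)\ge v_0$. Let $k=k(n)$ be the first index for which
$$nL^2h_k^{2\beta+1}\|g_i\|_2^2\le r^2\sigma^2(v)\log n .$$
The ratio of the two sides tends to one, because $h_{k+1}/h_k\to1$. Also $k(n)$ is of order $(\log n)^2$. So the block $J_k$ shrinks to $x_V$ and contains $M=n^{\kappa+o(1)}\ge n^{\kappa-c}$ sites.

For each $n$, condition also on the signs of round $i$ in the other blocks of $V$. Let $F$ be $f$ with the round $i$ bumps of $J_k$ deleted. Then $F\in\Sigma$ and $F(x_V)=v$, so (13) holds for large $n$, uniformly in the conditioning. The two measures in (14) are at least
$$n^{-\kappa\lambda^2s^2-4c}>n^{-\kappa s^2}\qquad\text{and}\qquad n^{-\kappa\lambda^2t^2-4c}>n^{-\kappa t^2}.$$
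Thus $Q_n(s,V)\ge y$ and $Q_n(t,V)\ge2a_n-y$. The failure probabilities are summable in $n$. Hence, almost surely,
$$\liminf_{n\to\infty}\psi_n^{-1}\big(Q_n(s,V)+Q_n(t,V)\big)\ge2(1-\varepsilon_i)\,C(f(x_V))\Big(\lambda\,\frac{s+t}2\Big)^\gamma .$$
This holds simultaneously for the countably many choices of $i,V,s,t,\lambda$.

Given $I$ and $\zeta>0$, choose an open subinterval of $I$ on which $f>\|f\|_I-\zeta$. It contains a member of $\mathcal V_i$ for every large $i$, because $O_{i-1}$ is dense and $|V|\le2^{-i}$. Let $i\to\infty$, $\zeta\to0$ and $\lambda\to1$. Real levels $s,t$ are approximated from below by rational ones. This proves (i). □

**Proof of Theorem 1.** Part (i) is Theorem 2(i) with $s=t=1$. For (ii), take the estimator (12) with
$$\rho_*(s)=2\Big(\frac{1+s}2\Big)^\gamma-1 .$$
The numbers $(1+s)/2$ and $(1+t)/2$ lie between $(s+t)/2$ and $1$, and they have the same sum as these endpoints. Concavity of $u^\gamma$ therefore shows that $\rho_*$ is feasible.

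Since $\rho_*(1)=1$, inequality (8) with $s=1$ gives (2). It also gives, for every $\zeta>0$,
$$\sup_{f\in\Sigma}P_f\big(\psi_n^{-1}\|f_n^*-f\|_\infty>C(B_*)+\zeta\big)\to0 .$$
Together with the moment bounds of Lemma 3, this yields the upper bound in (1). □

Theorem 2(i) with $t=1$ shows that this estimator is the best of those satisfying (2).

**Corollary.** *Suppose a sequence of estimators satisfies (2) almost surely for $\Pi$-almost every $f$. Then for $\Pi$-almost every $f$, almost surely, for all $I$ and all $s\in(0,1]$,*
$$\liminf_{n\to\infty}\psi_n^{-1}Q_n(s,I)\ge C(\|f\|_I)\,\rho_*(s).$$
*For $f_n^*$ the limit exists and equals the right-hand side.*

## 4 The Points of Large Error

We now fix the point $x$ as well as the density. For $0<s\le1$ put
$$\mathcal E(s)=\Big\{x\in(0,1):\ \limsup_{n\to\infty}\psi_n^{-1}|\hat f_n(x)-f(x)|\ge s^\gamma C(f(x))\Big\}.$$
These sets are analogous to the fast points of Brownian motion (Orey and Taylor [17]) and of the empirical process (Deheuvels and Mason [6]). Those results concern a given process, whereas the lower bound below applies to all continuous estimators. We write $\dim$ for Hausdorff dimension.

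**Theorem 3.** *(i) Let $\hat f_n$ be any estimators continuous in $x$. For $\Pi$-almost every $f$, $P_f$-almost surely,*
$$\dim(\mathcal E(s)\cap I)\ge1-s^2$$
*for all $s\in(0,1]$ and all intervals $I\subset[0,1]$, and $\mathcal E(1)$ is residual in $(0,1)$.*

*(ii) For each $s\in(0,1]$ there are continuous estimators such that $\dim\mathcal E(s)\le1-s^2$ almost surely, for every strictly positive $f\in\Sigma$.*

**Proof.** *The upper bound.* Use (12) with the tangent $\rho(u)=s^\gamma(\kappa+\gamma u/s)$, which is feasible. For $0<s'<s$ we have $\rho(s')<s^\gamma$. So almost surely each point of $\mathcal E(s)$ belongs, for infinitely many $k$, to the exceptional intervals of Lemma 3 at level $s'$ and sample size $n_k$. For $u>1-s'^2$,
$$\sum_kn_k^{\kappa(1-s'^2)}\,n_k^{-\kappa u}<\infty .$$
Hence $\dim\mathcal E(s)\le1-s'^2$. Let $s'\uparrow s$.

*The lower bound.* The open sets
$$U_i(s)=\bigcup_{n>i}\big\{x\in(0,1):|\hat f_n(x)-f(x)|>(1-2\varepsilon_i)\,s^\gamma C(f(x))\,\psi_n\big\}$$
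decrease in $i$, and their intersection is contained in $\mathcal E(s)$.

**Lemma 5.** *Fix a round $i$, an interval $V\in\mathcal V_i$, and numbers $0<s<1$, $0<d<1-s^2$ and $\pi>0$. There is $h^*>0$, depending only on these data and on $\Sigma,v_0,g_i,D$, such that if $h_V\le h^*$, then for any sequence of continuous estimators*
$$\mathcal M^d(U_i(s)\cap V)\ge\tfrac12|V|^d\tag{16}$$
*on an event of probability at least $1-\pi$.*

**Proof.** Write $h=h_V$ and $\ell=|V|$. Choose $d<d'<1-s^2$ and put $c=\kappa(1-s^2-d')/5$. The first block of $V$ is its right half, and it has scale $h$. Divide it into dyadic intervals $J$ of a common length $z\in[h^{d'},2h^{d'})$. Each $J$ contains $M\ge z/(Dh)-2$ sites of this block.

Fix $J$ and condition on all signs except those of these $M$ sites. Let $F$ be $f$ with their bumps deleted, and let $v$ be the value of $F$ at the left endpoint of $J$. Let $n$ be the least integer $n\ge3$ with
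$$nL^2h^{2\beta+1}\|g_i\|_2^2\ge s^2\sigma^2(v)\log n .$$
As $h\to0$, the ratio of the two sides tends to one, $n=h^{-1/\kappa+o(1)}$, and $M\ge n^{\kappa s^2+5c+o(1)}$. Moreover, both $\|F-v\|_J$ and $\|f-v\|_J$ tend to zero. These statements are uniform over $F\in\Sigma$ with $F\ge v_0$. In particular, they do not depend on later choices in the construction of the prior.

Apply Lemma 4 with $t=s$. One of $y$ and $2a_n-y$ is at least $a_n$. Thus for small $h$, with probability at least $1-\exp(-h^{-c/2})$,
$$|U_i(s)\cap J|\ge n^{c-\kappa}\ge h.\tag{17}$$
There are at most $1/h$ intervals $J$. So for small $h$, (17) holds for all of them with probability at least $1-\pi$.

On this event, let $\nu$ be the probability measure which spreads mass $2z/\ell$ uniformly over each set $U_i(s)\cap J$. Let $J'\subset V$ be dyadic. If $|J'|\ge z$, then $\nu(J')\le2|J'|/\ell\le2(|J'|/\ell)^d$. If $|J'|<z$, then
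$$\nu(J')\le\frac{2z}\ell\min\Big(1,\frac{|J'|}h\Big)\le\frac{2z}\ell\Big(\frac{|J'|}h\Big)^d\le2\Big(\frac{|J'|}\ell\Big)^d$$
for small $h$, since $zh^{-d}\to0$. Summing over a cover gives (16). □

We can now state the last requirement on the prior. Enumerate the rational pairs $(s,d)$ with $0<s<1$ and $0<d<1-s^2$. In round $i$, take $h_V\le h^*$ for each of the first $i$ pairs, with $\pi=2^{-i}|V|$. Since $\sum_{V\in\mathcal V_i}|V|\le1$, the Borel–Cantelli lemma shows that almost surely, for every pair and all large $i$, (16) holds for all $V\in\mathcal V_i$.

Fix a pair $(s,d)$ and a dyadic interval $I\subset[0,1)$. Take $i$ so large that (16) holds and $2^{-i}\le|I|$. Then $O_{i-1}\cap I$ is a disjoint union of members of $\mathcal V_i$.

Consider any dyadic cover of $U_i(s)\cap I$. Each $V\subset I$ in $\mathcal V_i$ either lies in a member of the cover, or contains members of total cost at least $\frac12|V|^d$. In the second case replace those members by $V$. This gives a cover of $O_{i-1}\cap I$ at no more than twice the cost. By (5) and Proposition 1,
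$$\mathcal M^d(U_i(s)\cap I)\ge\tfrac12\mathcal M^d(O_{i-1}\cap I)\ge\tfrac12|I|^d.$$

Since the sets $U_i(s)$ decrease, the bound $\mathcal M^d(U_i(s)\cap I)\ge\frac12|I|^d$ holds for every $i$. It extends to all real $0<d<1-s^2$, because $\sum(|J|/|I|)^d$ is nonincreasing in $d$ when all $J\subset I$. Any dyadic interval not contained in $[0,1)$ has a half lying outside $(0,1)$, so $U_i(s)^\sharp$ satisfies the bound there too.

Therefore $U_i(s)^\sharp\in\mathcal G^{1-s^2}$ for all $i$. By Proposition 1, their intersection belongs to the same class. This proves the dimension bound for rational $s<1$, and shows that $\mathcal E(s)$ contains a dense $G_\delta$-subset of $(0,1)$. Other $s<1$ are approximated from above by rationals. Finally, $\mathcal E(1)$ is the intersection of the sets $\mathcal E(s)$ over rational $s<1$, and so it is residual. □
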